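# A short proof of whitening by windowing for kernel regression in time series

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* Primary 62G08, 62M10; secondary 60F15, 60G55.
*Keywords and Phrases.* Nonparametric regression, Poisson embedding, soft local times, strong approximation, weak dependence.
*Short title.* Whitening by Poisson clocks.

ABSTRACT. Neumann (1997) approximated kernel-weighted sums of time series residuals, uniformly in the location, by the same sums in a regression model with independent observations. We give a simpler proof, in which his embedding of dependent random vectors in Wiener processes is replaced by a race of Poisson clocks. The process is stationary and exponentially β-mixing with bounded backward conditional densities, the errors in both models have all moments, the kernel is Lipschitz with compact support, and the effective sample size grows at least polynomially. Our bound displays a local variance factor which the original argument treats as bounded. It gives the original rate if this factor is bounded, as it is for every such process with finite variance, or if the last bandwidth decays polynomially. An example shows that the original rate can fail without any such proviso.

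## 1. INTRODUCTION

A kernel estimator at a given point uses only the observations in a small window. For a weakly dependent series with bounded joint densities, these observations tend to be far apart in time, so the estimator behaves to first order as it would under independence. Robinson (1983) proved pointwise results of this kind, and the name "whitening by windowing" is due to Hart (1996). For confidence bands and supremum tests one wants a single pairing of the series with an independent sample under which the two estimators are close everywhere.

For density estimators, Neumann (1998) obtained such a pairing by generating both samples from one Poisson process. For autoregressions, Neumann and Kreiss (1998) and Grama and Neumann (2006) used Skorokhod embedding. The conditional mean of a general mixing process is harder, because the residuals are not martingale differences. This case is the subject of Theorem 2.1 of Neumann (1997), of which we know no other proof. The Yurinskii couplings of Cattaneo, Masini and Underwood (2025, 2026) cover broad classes of statistics, but their errors grow with the dimension, which leads to stronger bandwidth conditions.

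Neumann (1997) considered a Poisson embedding unavailable because the kernel weights are multiplied by residuals. He therefore embedded a vector of cell contributions in Wiener processes, backwards in time and one coordinate after another. Each coordinate needs a mean correction, and the corrections are kept small by an artificial extra cell and a random number of repetitions.

We show that a Poisson embedding does work once the residual is *rounded and made part of the label of the cell*. The statistic then becomes a linear function of cell counts, and each count is exactly a Poisson process evaluated at a random time. One Bernstein inequality controls these times, and the factor $\sqrt{h_d}$ in the rate comes from the Cauchy–Schwarz inequality. There is no vector embedding, no extra cell or repetition, and no replacement of dependent blocks by independent ones. If the regression errors have the same conditional law as the residuals, no Wiener process is needed either. Other error laws require only the classical comparison of two sums of independent real variables.

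The reversal of time and the use of small cells are taken from Neumann (1997). The Poisson construction is a discrete form of that in Neumann (1998) and of the soft local times of Popov and Teixeira (2015); see also the random time changes of Kurtz (1978). De Bernardini, Gallesco and Popov (2018) used it to compare occupation counts of certain Markov chains with those of i.i.d. samples. Our contribution is the reduction of the regression problem to this construction.

One point in the original statement needs correction. Its proof uses a local second moment bound that does not follow from its hypotheses. We therefore keep the local variance explicit in Theorem 2.1. Corollary 2.1 recovers the original rate under that moment bound and in several other cases. Under the original hypotheses, the only case left has infinite variance, at least two lags, and a last bandwidth that does not decay polynomially. Section 3 shows that the rate can be false there. All proofs are in the Appendix.

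## 2. Whitening by windowing via cell counts

Let $\{X_t\}$ be a real-valued process with $E|X_t|<\infty$. Fix lags $1\le l_1<\dots<l_d$ and put
$$\underline X_t=(X_{t-l_1},\dots,X_{t-l_d}),\qquad m(\underline X_t)=E(X_t\mid \underline X_t),\qquad \varepsilon_t=X_t-m(\underline X_t). \tag{2.1}$$
Let $\underline X'_t$ be $\underline X_t$ without its last coordinate. Let $\mathcal G_t=\sigma(X_t,\dots,X_T)$, which is trivial for $t>T$. The letter $C$ denotes constants that do not depend on $T$, $t$ or the location $\underline x$. The assumptions of Neumann (1997) are as follows.

**(A1)** $\{X_t\}$ is strictly stationary and β-mixing, with $\beta(k)\le C\rho^k$ for some $\rho\in(0,1)$.

**(A2)** (i) $P(X_{t-1}\in A\mid\mathcal G_t)\le C\,\mathrm{Leb}(A)$ for all Borel sets $A$.
(ii) $E|\varepsilon_0|^M<\infty$ for all $M$.
(iii) $|m(\underline X_0)-E(X_0\mid\underline X'_0)|\le C$.

**(A3)** The kernel $K$ is a Lipschitz function with support in some interval $[-s,s]$.

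The comparison model is
$$Z_t=m(\underline Y_t)+\eta_t,\qquad t=1,\dots,T, \tag{2.2}$$
where the pairs $(\underline Y_t,\eta_t)$ are independent, $\underline Y_t$ has the law of $\underline X_0$, and
$$E(\eta_t\mid \underline Y_t)=0,\qquad E(\eta_t^2\mid\underline Y_t=\underline y)=E(\varepsilon_0^2\mid\underline X_0=\underline y),\qquad E|\eta_t|^M\le C_M\ \text{ for all }M.$$
The error laws are otherwise arbitrary. The last condition is tacit in Neumann (1997), where it enters formula (A.12). With polynomial tails, a single huge error would be too likely for bounds of the following kind.

**Definition 2.1.** We write $S_T=\tilde O(\alpha_T)$ if for every $\lambda<\infty$ there is a $C_\lambda$ such that $P(|S_T|>C_\lambda\alpha_T)\le C_\lambda T^{-\lambda}$ for all $T\ge2$.

This is Neumann's $\tilde O(\alpha_T,T^{-\lambda})$ with $\lambda$ arbitrary. Such a bound need only be checked for large $T$. If it holds uniformly over polynomially many variables, it also holds for their maximum.

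For bandwidths $h_i=h_i(T)>0$, put $H=h_1\cdots h_d$ and $w(\underline x,\underline y)=\prod_iK((x_i-y_i)/h_i)$. We assume throughout that
$$(TH)^{-1}=O(T^{-\delta})\quad\text{for some }\delta>0. \tag{2.3}$$
Our aim is a uniform bound for
$$D(\underline x)=\sum_{t=1}^T w(\underline x,\underline X_t)\varepsilon_t-\sum_{t=1}^T w(\underline x,\underline Y_t)\eta_t .$$

**2.1. Removing the dependence.** In this subsection we assume (A1), (A2)(i) and (A3). Put
$$N=TH,\qquad \kappa=\delta/(8d+20),\qquad b=\lceil T^\kappa\rceil,\qquad\text{so that}\quad b^{2d+5}\le CN^{1/4}. \tag{2.4}$$
Partition $\mathbb R^d$ into a grid of boxes $I$ with sides $h_i/b^2$. The sets
$$c=I\times[k/b^2,(k+1)/b^2),\qquad k\in\mathbb Z,$$
are called *cells*. The *window* $B_{\underline x}$ is the union of the $O(b^{2d})$ boxes $I$ that meet $\prod_i[x_i-sh_i,x_i+sh_i]$.

Let $\mu$ be the law of $(\underline X_0,\varepsilon_0)$, and write $\mu g=\int g\,d\mu$. We treat two samples $U_1,\dots,U_T$ in parallel, each adapted to a decreasing filtration:

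- the time series, with $U_t=(\underline X_t,\varepsilon_t)$ and $\mathcal F_t=\mathcal G_{t-l_d}$;
- an i.i.d. sample $U_t=(\underline Y_t,\varepsilon_t^*)$ from $\mu$, with $\mathcal F_t=\sigma(U_t,\dots,U_T)$.

Both satisfy
$$\mu(B_{\underline x}\times\mathbb R)\le CH,\qquad P(U_t\in B_{\underline x}\times\mathbb R\mid\mathcal F_{t+1})\le Ch_d, \tag{2.5}$$
and, with $\|\nu\|=\sup_{|g|\le1}|\nu g|$,
$$E\big\|P(U_t\in\cdot\mid\mathcal F_{t+L})-\mu\big\|\le C\rho^L,\qquad L\ge1. \tag{2.6}$$
For the time series, (2.5) follows by applying (A2)(i) to $X_{t-l_d},\dots,X_{t-l_1}$ in turn, and the left side of (2.6) is at most $2\beta(L-l_d)$ for $L>l_d$. For the i.i.d. sample, (2.5) follows by taking expectations, and (2.6) is trivial.

Attach independent Poisson processes $\Pi_c$ of rate one to the cells.

**Lemma 2.1.** *Either sample can be generated from $(\Pi_c)$ and auxiliary randomness, together with i.i.d. standard exponential variables $\xi_1,\dots,\xi_T$ independent of that sample, so that for every cell*
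$$\#\{t:U_t\in c\}=\Pi_c(A_c),\qquad A_c=\sum_{t=1}^T\xi_t\,P(U_t\in c\mid\mathcal F_{t+1}).$$

We pair the two samples by using the *same* processes $\Pi_c$ for both. The times $A_c$ differ between the samples, but the next lemma shows that both are close to $T\mu(c)$.

**Lemma 2.2.** *For either sample, uniformly in $\underline x$, in $a>0$, and in measurable functions $g$ with $|g|\le a$ that vanish outside $B_{\underline x}\times\mathbb R$,*
$$\sum_t g(U_t)-T\mu g=\tilde O\Big(\sqrt{T\mu(g^2)}\,\log T+a\log^2T\Big), \tag{2.7}$$
$$\sum_t \xi_tE(g(U_t)\mid\mathcal F_{t+1})-T\mu g=\tilde O\Big(\sqrt{Th_d\,\mu(g^2)}\,\log T+a\log^2T\Big). \tag{2.8}$$

The extra factor $h_d$ in (2.8) expresses the whitening effect: the random times fluctuate less than the counts do.

**2.2. Changing the error law.** It remains to pass from $\varepsilon_t^*$ to $\eta_t$. Given the design, both sequences consist of independent centred variables, and their variances agree. We use the following classical consequence of the embedding of Skorokhod (1965).

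**Lemma 2.3.** *Let $(\zeta_i)_{i\le n}$ and $(\zeta'_i)_{i\le n}$ each consist of independent centred variables, with $E\zeta_i^2=E\zeta_i'^2<\infty$. The sequences can be paired so that, for every $p\ge4$,*
$$\Big\|\sum_i\zeta_i-\sum_i\zeta_i'\Big\|_p\le C_p\,n^{1/4}\max_i\big(\|\zeta_i\|_p+\|\zeta_i'\|_p\big).$$

Given $\underline Y=(\underline Y_1,\dots,\underline Y_T)$, apply this lemma to $(\varepsilon_t^*:\underline Y_t\in I)$ and $(\eta_t:\underline Y_t\in I)$, independently for each box $I$. This defines a joint law of $(\underline Y,\varepsilon^*,\eta)$ under which $(\underline Y,\varepsilon^*)$ and $(\underline Y,\eta)$ have the prescribed distributions. We complete the pairing of Subsection 2.1 by drawing $\eta$ from its conditional law given $(\underline Y,\varepsilon^*)$.

**2.3. The approximation.** Define the local variance factor
$$\sigma_T^2=H^{-1}\sup_{\underline x}E\big[w(\underline x,\underline X_0)^2\varepsilon_0^2\big].$$

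**Theorem 2.1.** *Assume (A1), (A2)(i), (A2)(ii), (A3) and (2.3). The pairing of (2.1) and (2.2) described above satisfies*
$$\sup_{\underline x\in\mathbb R^d}|D(\underline x)|=\tilde O\Big(\sqrt{TH}\,\big[\sigma_T\sqrt{h_d}+T^{-\kappa}\big]\log T\Big),\qquad \kappa=\frac{\delta}{8d+20}.$$

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, Neumann's bound*
$$\sup_{\underline x\in\mathbb R^d}|D(\underline x)|=\tilde O\Big(\sqrt{TH}\,\big[\sqrt{h_d}\,\log T+T^{-\delta'}\big]\Big) \tag{2.9}$$
*holds for some $\delta'>0$ if either $h_d=O(T^{-\alpha})$ for some $\alpha>0$, or $\sigma_T=O(1)$. Each of the following implies $\sigma_T=O(1)$:*

*(a) $EX_0^2<\infty$;*

*(b) $E(\varepsilon_0^2\mid\underline X_0)$ is bounded;*

*(c) $d=1$ and (A2)(iii) holds;*

*(d) $d\ge2$, (A2)(iii) holds, and for all boxes $B'\subset\mathbb R^{d-1}$*
$$E\big[(X_0-E(X_0\mid\underline X_0'))^2\,1(\underline X'_0\in B')\big]\le C\,\mathrm{Leb}(B'). \tag{2.10}$$

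Condition (2.10) is the estimate used in the last line of formula (A.4) of Neumann (1997). Since (2.3) remains true when $\delta$ is decreased, one may use the same small exponent in (2.3) and (2.9), as is done there.

## 3. The role of the local variance

The moments in (A2)(ii) are unconditional. They allow the residuals to have a very large variance on very small sets of covariates. The next result shows that this can affect every pairing, so the proviso in Corollary 2.1 cannot simply be deleted. It is not used in the proof of Theorem 2.1.

**Proposition 3.1.** *For $d=3$ there are an integrable process and a kernel satisfying (A1), (A2)(i)–(iii) and (A3), and bandwidths $h_1=h_2=h_3=T^{-o(1)}$, such that no pairing with a model (2.2) satisfies (2.9) for any $\delta'>0$.*

## Appendix

**Proof of Lemma 2.1.** First draw the variables generating $\mathcal F_{T+1}$, independently of $(\Pi_c)$. Then proceed through $t=T,\dots,1$. Step $t$ has to produce one new variable $V_t$, namely $X_{t-l_d}$ for the time series and $U_t$ for the i.i.d. sample. Put
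$$q_t(c)=P(U_t\in c\mid\mathcal F_{t+1}),\qquad a_c=\sum_{u>t}\xi_uq_u(c).$$
The induction hypothesis is that, given all variables constructed so far, the unused parts $\Pi_c(a_c+\cdot)-\Pi_c(a_c)$ are independent Poisson processes of rate one.

Run the unused part of $\Pi_c$ at speed $q_t(c)$. The speeds sum to one, so the superposition is a Poisson process of rate one whose points carry independent labels with law $q_t$. Let $\xi_t$ be the time of its first point and $c_t$ the label. Using fresh randomness, draw $V_t$ from its prescribed conditional law given $\mathcal F_{t+1}$ and $\{U_t\in c_t\}$.

Given the earlier steps, $V_t$ has the correct law, and $\xi_t$ is standard exponential and independent of $V_t$. The strong Markov property at $\xi_t$ restores the induction hypothesis. Exactly one Poisson point has been used, and it belongs to the cell of $U_t$. □

**Proof of Lemma 2.2.** We use the standard exponential moment argument along residue classes. By scaling, let $a=1$. Let $Q_t$ be the $t$-th summand in (2.7) or (2.8), and put $\gamma=1$ or $\gamma=\min(1,Ch_d)$, respectively. By (2.5) and the Cauchy–Schwarz inequality,
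$$E(g(U_t)\mid\mathcal F_{t+1})^2\le \min(1,Ch_d)\,E(g(U_t)^2\mid\mathcal F_{t+1}).$$
The variable $Q_t$ is measurable with respect to $\mathcal E_t=\mathcal F_t\vee\sigma(\xi_t,\dots,\xi_T)$. The $\xi_t$ are independent of the sample and $E\xi_t^k=k!$. Hence, in both cases, for $L\ge1$ and $k\ge2$,
$$E(Q_t\mid\mathcal E_{t+L})=E(g(U_t)\mid\mathcal F_{t+L}),\qquad E(|Q_t|^k\mid\mathcal E_{t+L})\le k!\,\gamma\,E(g(U_t)^2\mid\mathcal F_{t+L}). \tag{A.1}$$

Fix $\lambda$. Let $\Omega_t\in\mathcal F_{t+L}$ be the event that the norm in (2.6) is at most $1/T$, and let $\Omega=\bigcap_t\Omega_t$. For $L=\lceil C_\lambda\log T\rceil$ we have $P(\Omega^c)\le CT^2\rho^L\le CT^{-\lambda}$. Expanding the exponential and using (A.1), we obtain on $\Omega_t$, for $|u|\le1/2$,
$$E(e^{uQ_t}\mid\mathcal E_{t+L})\le\exp\big(u\,\mu g+2u^2\gamma\,\mu(g^2)+1/T\big).$$

Let $S$ be the sum of $Q_t-\mu g$ over one residue class modulo $L$, and put $v=\lceil T/L\rceil\gamma\,\mu(g^2)$. Integrate the factors $1_{\Omega_t}e^{u(Q_t-\mu g)}$ of this class one at a time, starting with the smallest $t$. This gives
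$$E\,1_\Omega e^{uS}\le\exp(2u^2v+1).$$
For $|u|=\min\{1/2,\sqrt{(\log T)/v}\}$ the right side is at most $eT^2$. Markov's inequality, with both signs of $u$, yields
$$P\Big(\Omega\cap\big\{|S|>(\lambda+3)\big(\sqrt{v\log T}+2\log T\big)\big\}\Big)\le2eT^{-\lambda-1}.$$
Adding up the $L\asymp\log T$ classes proves both assertions. □

**Proof of Lemma 2.3.** We use three textbook facts, in which $W$ is a Wiener process.

- *Skorokhod embedding* (Hall and Heyde, 1980, Appendix I). For centred $\zeta$ with finite variance there is a randomized stopping time $\tau$ with $W(\tau)\overset{d}{=}\zeta$, $E\tau=E\zeta^2$ and $\|\tau\|_{p/2}\le C_p\|\zeta\|_p^2$ for all $p\ge2$. It is the exit time from an independent random interval whose law depends measurably on that of $\zeta$, so it can be applied conditionally.
- *Marcinkiewicz–Zygmund inequality.* For independent centred variables and $p\ge2$,
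$$\Big\|\sum_{i\le n}\zeta_i\Big\|_p\le C_p\sqrt n\,\max_i\|\zeta_i\|_p. \tag{A.2}$$
- *Burkholder–Davis–Gundy inequality* (Revuz and Yor, 1999, Chapter IV). For predictable $\varphi$ and $p\ge2$, $\|\int\varphi\,dW\|_p\le C_p\|\int\varphi(u)^2du\|_{p/2}^{1/2}$.

Embed each sequence term by term in the same $W$, starting at time zero. The two sums become $W(\tau)$ and $W(\tau')$, where $E\tau=E\tau'$ and each stopping time is a sum of $n$ independent terms. Applying (A.2) to $\tau-E\tau$ and to $\tau'-E\tau'$ gives
$$\|\tau-\tau'\|_{p/2}\le C_p\sqrt n\,\max_i\big(\|\zeta_i\|_p^2+\|\zeta_i'\|_p^2\big).$$
Now use the third fact with $\varphi(u)=1(u\le\tau)-1(u\le\tau')$, for which $\int\varphi^2=|\tau-\tau'|$. □

**Proof of Theorem 2.1.** In steps (i) and (ii) we fix $\underline x$. No constant depends on it.

(i) *From the time series to the i.i.d. sample*

Put $f(\underline y,e)=w(\underline x,\underline y)\,e\,1(-b\le e<b)$. The probability that some $|\varepsilon_t|$ or $|\varepsilon_t^*|$ reaches $b$ is at most $C_MTb^{-M}$ for every $M$. It therefore suffices to compare the sums $\sum_tf(U_t)$ of the two samples.

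Let $f_c$ be the $\mu$-average of $f$ over the cell $c$, or any value of $f$ on $c$ if $\mu(c)=0$. Put $\bar f=\sum_cf_c1_c$. Both $f$ and $\bar f$ vanish outside $B_{\underline x}\times[-b,b)$, which consists of $O(b^{2d+3})$ cells. By (A3) and Jensen's inequality,
$$|\bar f|\le Cb,\qquad|f-\bar f|\le C/b,\qquad\mu\bar f=\mu f,\qquad\mu(\bar f^2)\le\sigma_T^2H.$$
With $\tilde\Pi_c(u)=\Pi_c(u)-u$, Lemma 2.1 gives for either sample the identity
$$\sum_tf(U_t)=\sum_cf_c\,\Pi_c(T\mu(c))+R_1+R_2+R_3, \tag{A.3}$$
where
$$R_1=\sum_t(f-\bar f)(U_t),\qquad R_2=\sum_cf_c\,[A_c-T\mu(c)],\qquad R_3=\sum_cf_c\big[\tilde\Pi_c(A_c)-\tilde\Pi_c(T\mu(c))\big].$$
The first term on the right of (A.3) is the same for both samples, so only the remainders have to be bounded.

By (2.7) and (2.5),
$$R_1=\tilde O\big(b^{-1}\sqrt N\log T\big).$$
The term $R_2$ is the left side of (2.8) with $g=\bar f$. Hence
$$R_2=\tilde O\big(\sigma_T\sqrt{Nh_d}\,\log T+b\log^2T\big).$$

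For $R_3$, fix $\lambda$ and apply (2.8) to $g=1_c$. Except with probability $O(T^{-\lambda})$, each relevant $A_c$ lies in a deterministic interval that contains $T\mu(c)$ and has length $r=C_\lambda\sqrt N\log T$. Since $Ee^{u\tilde\Pi_c(r)}\le e^{ru^2}$ for $|u|\le1$, Doob's maximal inequality gives
$$P\Big(\sup_{u\le r}|\tilde\Pi_c(u)|>y\Big)\le2e^{-y^2/(4r)},\qquad 0<y\le2r.$$
By stationarity of increments, the oscillation of $\tilde\Pi_c$ on that interval is $\tilde O(\sqrt{r\log T})=\tilde O(N^{1/4}\log T)$. Summing over the cells and using (2.4), we get
$$R_3=\tilde O\big(b^{2d+4}N^{1/4}\log T\big)=\tilde O\big(b^{-1}\sqrt N\log T\big).$$
Since $b\log T=O(\sqrt N/b)$, it follows that
$$\sum_tw(\underline x,\underline X_t)\varepsilon_t-\sum_tw(\underline x,\underline Y_t)\varepsilon_t^*=\tilde O\Big(\sqrt N\big[\sigma_T\sqrt{h_d}+b^{-1}\big]\log T\Big). \tag{A.4}$$

(ii) *From $\varepsilon^*$ to $\eta$*

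Put $R_4=\sum_tw(\underline x,\underline Y_t)(\varepsilon_t^*-\eta_t)$ and $n=\#\{t:\underline Y_t\in B_{\underline x}\}$. By (2.5) and (2.7), $n=\tilde O(N)$. For $p\ge4$ let
$$\Lambda^p=\sum_tE\big(|\varepsilon^*_t|^p+|\eta_t|^p\mid\underline Y\big),\qquad\text{so that}\quad E\Lambda^p\le C_pT.$$
On each of the $O(b^{2d})$ boxes $I\subset B_{\underline x}$, the weight $w(\underline x,\cdot)$ is a bounded constant plus a remainder of size $O(b^{-2})$. Conditionally on $\underline Y$, apply Lemma 2.3 to the constant parts. Apply (A.2) to the remainders, separately for $\varepsilon^*$ and $\eta$. This gives
$$E(|R_4|^p\mid\underline Y)^{1/p}\le C_p\Lambda\big(b^{2d}n^{1/4}+b^{-2}n^{1/2}\big).$$
On $\{n\le C_\lambda N\}$ the right side is at most $C_{p,\lambda}\Lambda b^{-2}\sqrt N$, by (2.4). Markov's inequality yields
$$P\big(|R_4|>\sqrt N/b\big)\le C_{p,\lambda}\big(Tb^{-p}+T^{-\lambda}\big).$$
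As $p$ is arbitrary, $R_4=\tilde O(\sqrt N/b)$. Together with (A.4), this proves the asserted bound for each fixed $\underline x$.

(iii) *Uniformity in $\underline x$*

Fix $\lambda$. Except with probability $O(T^{-\lambda})$, all $|\varepsilon_t|$ and $|\eta_t|$ are at most $b$, and all coordinates of the design points are at most $T^{\lambda+1}$ in modulus. The latter uses $E|X_0|<\infty$. As a function of $(x_i/h_i)_{i\le d}$, $D$ then has Lipschitz constant $CTb$ and vanishes outside a deterministic box with sides $O(1+T^{\lambda+1}/h_i)$.

Suppose that $\min_ih_i\ge T^{-\lambda-2}$, which for bounded bandwidths follows from (2.3). A grid of mesh $1/T$ in this box has polynomially many points and determines $\sup|D|$ up to $Cb=O(\sqrt N/b)$. A union bound over the grid gives the assertion.

If instead some $h_i<T^{-\lambda-2}$, then by (A2)(i) the probability that two design points of one sample have $i$-th coordinates within $2sh_i$ is $O(T^2h_i)=O(T^{-\lambda})$. Otherwise each sum in $D(\underline x)$ has at most one nonzero term, and $\sup|D|\le Cb$. □

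**Proof of Corollary 2.1.** If $\sigma_T=O(1)$, any $\delta'<\kappa$ will do. In general, Hölder's inequality, (2.5) and (A2)(ii) give $\sigma_T^2\le C_MH^{-1/M}\le C_MT^{1/M}$ for every $M>1$. If $h_d=O(T^{-\alpha})$, then $\sigma_T\sqrt{h_d}=O(T^{-\alpha/4})$, and any $\delta'<\min(\kappa,\alpha/4)$ will do.

(a) Repeated use of (A2)(i) gives $P(\underline X_0\in B_{\underline x}\mid X_0)\le CH$. Since $E(\varepsilon_0^2\mid\underline X_0)\le E(X_0^2\mid\underline X_0)$,
$$E[w(\underline x,\underline X_0)^2\varepsilon_0^2]\le C\,E[X_0^2\,1(\underline X_0\in B_{\underline x})]\le CH\,EX_0^2.$$

(b) This is immediate from (2.5).

(c) Here (A2)(iii) says that $m$ is bounded, so (a) applies.

(d) By (A2)(iii), $\varepsilon_0^2\le2(X_0-E(X_0\mid\underline X'_0))^2+C$, and the right side is $\mathcal G_{1-l_d}$-measurable. Conditioning on $\mathcal G_{1-l_d}$ produces a factor $Ch_d$. The remaining expectation is at most $Ch_1\cdots h_{d-1}$, by (2.10) and (A2)(i). □

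**Proof of Proposition 3.1.**

(i) *The process*

We concatenate independent words. With probability $1/2$, a word is a single letter of type 0. Otherwise it has six letters, of types $1,\dots,6$, and a level $J$ with $P(J=j)=7\cdot8^{-j}$, $j\ge1$.

A letter of type $i$ has modulus $7n+i+\theta_i$, where the $\theta_i$ are independent and uniform on $(0,1)$. Here $n=0$ for $i=0$, $n=J$ for $1\le i\le4$, and $n=4^J$ for $i=5,6$. The modulus thus reveals the type and the level.

Letters of types $0,\dots,4$ have independent fair signs. Call a six-letter word *exceptional* if $\theta_3\le2\cdot2^{-J^2}$. Letters 5 and 6 share one sign, which is a fresh fair sign in an exceptional word and the sign of letter 3 otherwise. Let $\{X_t\}$ be the stationary sequence of letters, and take the lags $(2,3,4)$. The process is integrable because $E4^J<\infty$.

(ii) *The assumptions*

The types form a finite, irreducible, aperiodic Markov chain. Attach to each time an independent copy of all variables needed to fill a word beginning there. Then $X_t$ is a function of its type and of the copies at times $t-5,\dots,t$. This gives (A1).

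Given all types, all levels and all other letters, $|X_t|$ is uniform on an interval of length one. This includes type 3, because the common sign of letters 5 and 6 is independent of $\theta_3$. Hence (A2)(i) holds.

If $X_{t-2}$ is not of type 3 or 4, then $X_t$ has a fair sign independent of its modulus and of the past, so $m(\underline X_t)=0$. Otherwise $X_t$ is of type 5 or 6, and letter 3 of its word is $X_{t-2}$ or $X_{t-3}$. Then $m(\underline X_t)=0$ if the word is exceptional, and $|\varepsilon_t|\le1/2$ if it is not. In all cases $m(\underline X_t)$ is a function of $(X_{t-2},X_{t-3})$, which gives (A2)(iii). Finally, (A2)(ii) holds because
$$E|\varepsilon_0|^M\le C_M\Big(EJ^M+\sum_j2^{-j^2}4^{jM}\Big)<\infty.$$

(iii) *A lower bound for every pairing*

Take $K(u)=(1-|u|)_+$ and $h_1=h_2=h_3=h=2^{-j^2}$ for $2^{j^3}\le T<2^{(j+1)^3}$. Consider $T=2^{j^3}$ with $j$ large. For $1\le i\le4$ put
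$$\chi_i(y)=K\Big(\frac{7j+i+h-y}{h}\Big),\qquad\psi_i(y)=\sum_{k=1}^{1/h-1}K\Big(\frac{7j+i+kh-y}{h}\Big).$$
Both functions vanish except at positive letters of type $i$ and level $j$. At such a letter, $\chi_i$ vanishes unless $\theta_i<2h$, while $0\le\psi_i\le1$, with $\psi_i=1$ for $h\le\theta_i\le1-h$. The function
$$\phi(\underline y)=\psi_4(y_1)\chi_3(y_2)\chi_2(y_3)+\chi_3(y_1)\chi_2(y_2)\psi_1(y_3)$$
is a sum of fewer than $2/h$ weights $w(\underline x,\cdot)$. Therefore
$$\Delta:=\sum_t\phi(\underline X_t)\varepsilon_t-\sum_t\phi(\underline Y_t)\eta_t\qquad\text{satisfies}\qquad|\Delta|\le\frac2h\sup_{\underline x}|D(\underline x)|.$$

The variable $Q_t=\phi(\underline X_t)\varepsilon_t$ vanishes except at letters 5 and 6 of exceptional words of level $j$, where it carries the fresh sign of the word. Terms from different words are thus uncorrelated, and
$$EQ_0^2\asymp EQ_0Q_1\asymp8^{-j}\,h^2\,16^j=2^jh^2.$$
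The two sums in $\Delta$ have second moments $TEQ_0^2+2(T-1)EQ_0Q_1$ and $TEQ_0^2$. By the triangle inequality, every pairing satisfies
$$\|\Delta\|_2\ge C^{-1}2^{j/2}h\sqrt T. \tag{A.5}$$

Suppose that (2.9) holds, and use it with $\lambda=4$. Since $\|\Delta\|_4\le CT$, the event on which the bound fails contributes $O(1)$ to $\|\Delta\|_2$. Moreover, $T^{-\delta'}\le\sqrt h$ for large $j$. Hence
$$\|\Delta\|_2\le\frac Ch\sqrt{Th^3}\,\sqrt h\,\log T+C\le Cj^3h\sqrt T,$$
which contradicts (A.5) as $j\to\infty$. □
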